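\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pass}{\textsc{Pass}}

\title{How Many Acquaintances Can an Efficient Matching Tolerate?\\
Local Envy-Freeness in Random One-to-One Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching of students to schools is locally envy-free if no student has justified envy toward an acquaintance. Takeshima et al., who introduced this notion, showed that it can conflict with Pareto efficiency even when the acquaintance graph is a path on three students. We ask how dense the graph can be before the conflict appears in a typical market. We consider $m$ single-seat schools and $m+k$ students, where $k\ge 0$, with independent and uniformly random complete preferences on both sides. We show that for every acquaintance graph of maximum degree at most $cm/(k+1)$, chosen independently of the preferences, a Pareto efficient and locally envy-free matching exists with probability tending to one as $m\to\infty$. Here $c>0$ is a small absolute constant. Thus, in a balanced market, each student may know a constant fraction of all the others. When each pair of students is acquainted independently with probability $p$, we determine the threshold for existence up to a constant factor for every $k\ge0$: it is of order $1/\min\{m,k+1\}$.
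\end{abstract}

\section{Introduction}

A school choice system is expected to use its seats well and to respect the schools' rankings of students. The first aim is formalized as Pareto efficiency (PE), and the second as the absence of justified envy. Some markets have no matching that achieves both~\cite{Roth82}. This is also the usual situation: in a large balanced market with uniformly random preferences, even the student-optimal stable matching is inefficient with high probability~\cite{OZAZ}.

Takeshima, Kimura, Kuroki, Wakasugi and Yokoo~\cite{TKKWY} proposed to forbid justified envy only between students who know each other. They describe acquaintance by a graph on the students and call the resulting property \emph{local envy-freeness} (LEF). They proved that a PE and LEF matching always exists if the graph is a tree and the schools' preferences are single-peaked on it. Without single-peakedness, existence can fail on a path with three vertices.

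These worst-case results might suggest that the relaxation helps only when students have very few acquaintances. We therefore ask the following question.
\begin{quote}
\emph{How many acquaintances can students have before PE and LEF become incompatible in a typical market?}
\end{quote}
We answer it, up to constant factors, for markets with $m$ single-seat schools and $n=m+k\ge m$ students. All preferences are complete, independent and uniformly random, the graph is independent of them, and $m\to\infty$.

First, we show that a PE and LEF matching exists with high probability for \emph{every} graph of maximum degree at most $cm/(k+1)$, where $c>0$ is an absolute constant (Theorem~\ref{thm:degree}). The graph need not resemble a tree. When there are as many seats as students, everyone may know a constant fraction of the population.

Second, we locate the threshold when each pair of students is acquainted independently with probability $p$. Let $\kappa=\min\{m,k+1\}$. If $p\le c/\kappa$, then a PE and LEF matching exists with high probability (Theorem~\ref{thm:threshold}). If $p\ge100/\kappa$, then it exists with exponentially small probability. The latter also holds, for every $k$, once $p$ exceeds an absolute constant $p_0<1$ (Theorem~\ref{thm:no}). As Table~\ref{tbl} shows, the tolerable number of acquaintances is not monotone in the shortage of seats. Its order is smallest when there are about two students per seat.

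\begin{table}[t]
\centering
\caption{The threshold for a PE and LEF matching with $m$ single-seat schools, $n=m+k$ students, uniformly random preferences and acquaintance graph $G(n,p)$ (Theorems~\ref{thm:no} and~\ref{thm:threshold}).}
\label{tbl}
\medskip
\begin{tabular}{lcc}
\toprule
excess of students & threshold for $p$ & acquaintances per student\\
\midrule
$k=0$ & bounded away from $0$ and $1$ & $\Theta(m)$\\
$1\le k<m$ & $\Theta(1/k)$ & $\Theta(m/k)$\\
$k\ge m$ & $\Theta(1/m)$ & $\Theta(n/m)$\\
\bottomrule
\end{tabular}
\end{table}

The role of $k$ has a simple explanation. An unmatched student desires every school, so a matched student must outrank all her unmatched acquaintances, of whom she has about $pk$. The harder task is to prove existence when this number is small. In a dense graph, a constant fraction of the schools are among the top choices of two acquainted students. Resolving one such conflict can create others, and efficiency is a global constraint. We give a repair procedure that keeps the envy digraph acyclic and creates less work, on average, than it completes. Our constant $c$ is extremely small, so the results concern orders of magnitude and not markets of a particular size.

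\subsection{Related work}

The closest work is~\cite{TKKWY}, whose guarantees hold for all students' preferences. It also shows that, with single seats, LEF coincides with the local stability of Arcaute and Vassilvitskii~\cite{AV}. Other ways to weaken fairness bound the number of envied students~\cite{Cho} or the size of a priority violation~\cite{Hamdan}. Beynier et al.~\cite{Beynier} study local envy in house allocation, including in random instances. There are no priorities in their model, so all envy between neighbors counts.

For random two-sided markets, the earlier results that we know concern the complete acquaintance graph. Ortega, Ziegler, Arribillaga and Zhao~\cite{OZAZ} show for $k=0$ that the deferred acceptance (DA) matching~\cite{GS} is PE with probability $o(1)$. Pittel~\cite{PittelEx} bounds by $\exp(-m^{1/6-o(1)})$ the probability of a related event, that some stable matching admits no improving swap on either side. The case $p=1$ of Theorem~\ref{thm:no} shows that DA is PE with probability $e^{-\Omega(m)}$ for all $k\ge0$. The strong effect of imbalance on random stable matchings was discovered by Ashlagi, Kanoria and Leshno~\cite{AKL}.

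We borrow several techniques. The integrals in Section~\ref{sec:no} follow Knuth~\cite{Knuth} and Pittel~\cite{Pittel89}, and preference lists drawn with repetition appear in~\cite{Knuth}. Finding a perfect matching among a bounded number of random choices goes back to Walkup~\cite{Walkup}. Deleting vertices of low degree, and bounding the loss by the sparsity of small sets, is a standard argument used for example by Alon and Kahale~\cite{AK}.

\section{Model}

\subsection{Random markets with acquaintance graphs}

There is a set $S$ of $m$ schools, each with one seat, and a set $I$ of $n=m+k$ students, where $k\ge0$. We put $\kappa=\min\{m,k+1\}$. Each student strictly ranks all schools, each school strictly ranks all students, and everyone prefers any partner to being unmatched. In a \emph{random market} these $n+m$ rankings are independent and uniform.

The \emph{acquaintance graph} $G=(I,E)$ is undirected and independent of the rankings. We write $N(i)$ for the set of acquaintances of $i$. In the random graph $G(n,p)$, each pair is an edge independently with probability $p$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $m\to\infty$, uniformly over the admissible $k$, $p$ and $G$. Logarithms are natural.

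\subsection{Desirable properties for matchings}

The student matched to a school is its \emph{holder}. A student \emph{desires} a school if she prefers it to her assignment.

\begin{definition}[local envy-freeness~\cite{TKKWY}]
Student $i$ has \emph{justified envy} toward the holder $j$ of $s$ if $i$ desires $s$ and $s$ prefers $i$ to $j$. A matching is \emph{LEF} if this never happens with $\{i,j\}\in E$.
\end{definition}

\begin{definition}[Pareto efficiency]
A matching is \emph{PE} if no other matching makes some student better off and no student worse off.
\end{definition}

The \emph{envy digraph} of a matching has vertex set $S$. It has an arc from $s$ to $s'$ if $s$ has a holder who desires $s'$. In \emph{serial dictatorship} (SD), students take their favorite vacant schools one at a time; its outcome is PE~\cite{AS98}. We use the following well-known criterion (see~\cite{ACMM}).

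\begin{lemma}\label{lem:pe}
A matching is PE if and only if it fills every school and its envy digraph is acyclic.
\end{lemma}

\begin{proof}
If a school is vacant, then some student is unmatched and can take it. Trading along a cycle is also an improvement. Conversely, order the schools so that all arcs point backward. SD produces the matching if the holders choose in this order, followed by the other students.
\end{proof}

\section{Impossibility results}\label{sec:no}

In this section we bound the expected number of PE and LEF matchings. We begin with efficiency alone.

\begin{lemma}\label{lem:count}
In a random market, a fixed matching that fills every school is PE with probability at most $15^m/m!$.
\end{lemma}

\begin{proof}
An acyclic envy digraph splits into layers: the first consists of its sinks, the second of the sinks of what remains, and so on. Fix an ordered partition of $S$ into layers of sizes $a_1,\dots,a_\ell\ge1$. Put $r_j=a_j+\dots+a_\ell$ and $a_0=m$. A school in layer $j\ge2$ is its holder's favorite in layers $j,\dots,\ell$, but not in layers $j-1,\dots,\ell$. This has probability
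\[
\frac1{r_j}-\frac1{r_{j-1}}\le\frac{a_{j-1}}{r_j^2}.
\]
For $j=1$ the probability is $1/m=a_0/r_1^2$. These events are independent for different holders. There are $m!/\prod_j a_j!$ partitions with the given sizes, and $\prod_j r_j^{a_j}\ge m!$. Summing over the fewer than $2^m$ sequences of sizes, and using $a^b/b!\le e^a$, we obtain the bound
\[
\frac1{m!}\sum_{a_1,\dots,a_\ell}\ \prod_{j=1}^{\ell}\frac{a_{j-1}^{a_j}}{a_j!}
\le\frac{2^me^{2m}}{m!}\le\frac{15^m}{m!}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:no}
There is an absolute constant $p_0<1$ such that the following holds. If $p\ge\min\{100/\kappa,\,p_0\}$, then a random market with graph $G(n,p)$ has a PE and LEF matching with probability $e^{-\Omega(m)}$.
\end{theorem}

\begin{proof}
Fix one of the $\binom nm m!$ matchings that fill every school. Condition on students' preferences for which it is PE, and let $d_s$ be the in-degree of $s$ in the envy digraph. Exactly $k+d_s$ students desire $s$. Suppose that $s$ ranks students by independent uniform numbers in $[0,1]$, smaller being better, and integrate over the holder's number. The holder receives no justified envy from an acquaintance with probability
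\[
\int_0^1(1-py)^{k+d_s}\,dy\le\frac1{p(k+1+d_s)}.
\]
The digraph has no cycle of length two, so different schools involve different pairs of students. These events are therefore independent. Hence the expected number $M$ of PE and LEF matchings satisfies
\begin{equation}\label{eq:first}
M\le\binom nm p^{-m}\,m!\;\E\Big[\mathbf 1_{\mathrm{PE}}\prod_{s\in S}\frac1{k+1+d_s}\Big].
\end{equation}
By Markov's inequality it suffices to show that $M=e^{-\Omega(m)}$.

First, suppose that $p\ge100/\kappa$. We have $\binom nm\le(en/m)^m$ and $n/(m(k+1))\le2/\kappa$. Lemma~\ref{lem:count} gives $M\le(30e/(p\kappa))^m\le0.82^m$.

Second, suppose that $p_0\le p<100/\kappa$. We will take $p_0\ge1/2$, so $k<200$ when $m$ is large. By~\eqref{eq:first}, $M\le n^{200}p_0^{-m}F$, where
\[
F=m!\;\E\Big[\mathbf 1_{\mathrm{PE}}\prod_{s\in S}\frac1{1+d_s}\Big]
\]
depends only on $m$. It is enough to show that $F=e^{-\Omega(m)}$, and then to take $p_0$ close to $1$.

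The event that at least half of the schools have $d_s\ge900$ contributes at most $15^m900^{-m/2}=2^{-m}$ to $F$. On the complementary event we drop the indicator. Let each student also rank the schools by independent uniform numbers in $[0,1]$. Let $z_s$ be the number given to $s$ by its holder, and put $\sigma=\sum_sz_s$. The density of $\sigma$ is at most $\sigma^{m-1}/(m-1)!$. Given $z$, the $d_s$ are independent, and $d_s$ is a sum of independent indicators with total mean $\sigma-z_s$.

If $\sigma\ge2000$, then Chernoff's bound gives $\Pr(d_s<900\mid z)\le e^{-\sigma/10}$. This range therefore contributes at most
\[
m\int_{2000}^\infty\sigma^{m-1}2^me^{-\sigma m/20}\,d\sigma
\le m\int_{2000}^\infty e^{-\sigma m/40}\,d\sigma=40e^{-50m}.
\]
For $\sigma<2000$ we use
\[
\E\Big[\frac1{1+d_s}\,\Big|\,z\Big]=\int_0^1\prod_{s'\ne s}(1-z_{s'}y)\,dy\le e^{z_s}\,\frac{1-e^{-\sigma}}{\sigma}.
\]
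This range contributes at most
\[
m\int_0^{2000}e^\sigma\,\frac{(1-e^{-\sigma})^m}{\sigma}\,d\sigma\le me^{2000}\big(1-e^{-2000}\big)^{m-1}.
\]
All three contributions are exponentially small in $m$.
\end{proof}

\section{New mechanisms}

In this section we show that Theorem~\ref{thm:no} is tight up to a constant factor. Subsection~\ref{sec:greedy} treats markets with many students per seat, where a greedy mechanism suffices. Subsections~\ref{sec:short}--\ref{sec:analysis} develop the repair mechanism. Subsection~\ref{sec:final} combines the two.

\subsection{A greedy mechanism for markets with many students per seat}\label{sec:greedy}

Call $i$ a \emph{peak} of $s$ if $s$ prefers $i$ to all her acquaintances. The greedy mechanism repeatedly picks an unmatched student who is a peak of her favorite vacant school, and matches her to that school. It is a restricted form of the greedy step of the B-LT2 mechanism of~\cite{TKKWY}. If it fills every school, then its output is LEF, and it is PE because it is an outcome of SD.

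\begin{theorem}\label{thm:greedy}
Let $n\ge32m$ and $p\le1/(32m)$. In a random market with graph $G(n,p)$, the greedy mechanism outputs a PE and LEF matching w.h.p.
\end{theorem}

\begin{proof}
The student in position $a$ of a school's ranking is a peak with probability $(1-p)^{a-1}\ge1-(a-1)p$. For a fixed school these events involve disjoint sets of pairs, so they are independent. Their probabilities for $a\le32m$ sum to at least $16m$. By Chernoff's bound, w.h.p.\ every school has at least $8m$ peaks. Condition on a graph and on schools' preferences with this property.

For nonempty $A\subseteq S$, count the students who are peaks of their favorite school in $A$. This is a sum of independent indicators with mean at least $8m$, so it is below $4m$ with probability at most $e^{-m}$. Hence w.h.p.\ it is at least $4m$ for all $2^m-1$ sets $A$, and the mechanism always finds an unmatched student to pick.
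\end{proof}

\subsection{Short lists and cascades}\label{sec:short}

We now fix a graph $G$ and a set $U$ of $k$ students, who will be left unmatched. Put $J=I\setminus U$ and $u_i=|N(i)\cap U|$. For a small constant $c_0>0$, we assume that
\begin{equation}\label{eq:hyp}
\max_{i\in J}|N(i)\cap J|\le c_0m,\qquad\max_{i\in J}u_i\le\log m,\qquad\sum_{i\in J}u_i\le c_0m.
\end{equation}
The plan is to match most students within their first $L$ choices, in a part of the market where no two acquaintances compete. Everything that obstructs this is settled beforehand.

We choose the constants in the following order. Let $L$ be a sufficiently large multiple of $20$, and put
\[
g=\lceil12\log L\rceil,\quad R=2g+2,\quad B=(2L)^{R+1},\quad\delta=\frac1{BL^4},\quad\varepsilon=\frac{\delta}{1000B}.
\]
Note that $B$ and $1/\varepsilon$ are $e^{O(\log^2L)}$. Next, let $h\ge40$ be a sufficiently large integer in terms of $L$. Finally, let $c_0$ be sufficiently small in terms of $L$ and $h$.

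We generate the preferences as follows. Each $i\in J$ draws a \emph{short list} of $L$ independent uniform schools, possibly with repetitions. We call her a \emph{lister} of these schools. She ranks them first, in order of first appearance. She ranks the other schools by increasing values of independent uniform numbers $x_{is}\in[0,m]$. Each school $s$ ranks all students by increasing values of independent uniform \emph{scores} $y_{is}\in[0,1]$. By symmetry this gives the required distribution; the rankings of the students in $U$ play no role. A mechanism that is given only the rankings can sample these variables from their conditional distribution.

Let $H$ be the bipartite multigraph on $J\cup S$ with one edge for each entry of a short list. Until the end of Subsection~\ref{sec:analysis}, the words vertex, edge, degree and distance refer to $H$. The \emph{ball} of a vertex is the subgraph induced by the vertices within distance $R$ of it.

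\begin{definition}[cascade]
Suppose that the ball of $v$ is a tree, and root it at $v$. To \emph{fill} a school $s$, choose the child of $s$ who has $s$ in the earliest position of her short list, breaking ties by index. Match her to $s$, and recursively fill the schools that precede $s$ on her short list. The \emph{cascade} of a school $v$ fills $v$. The cascade of a student $v$ fills all schools on her short list.

The vertex $v$ is \emph{sound} if its ball is a tree, every vertex of the ball has degree at most $2L$ in $H$, and its cascade can be completed within distance $R-2$ of $v$.
\end{definition}

The envy arcs created by a cascade stay within the cascade and point away from its root.

\begin{lemma}\label{lem:H}
W.h.p.\ $H$ has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item Any $z\le m/(30L^2)$ vertices span at most $2z$ edges, and any $z\le m/200$ vertices span at most $Lz/20$ edges.
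\item There is an edge between any set of at least $m/400$ students and any set of at least $m/400$ schools.
\item At most $m/L^4$ vertices are not sound.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The probability that some $z$ vertices span at least $az$ edges is at most
\[
\binom{2m}z\binom{Lz}{az}\Big(\frac zm\Big)^{az}\le\Big[\frac{2em}z\Big(\frac{eLz}{am}\Big)^a\Big]^z.
\]
For $a=2$ and $a=L/20$, in the respective ranges of $z$, the bracket is at most $1/2$ and is $O(z/m)$. So the sum over $z\ge1$ is $o(1)$.

(b) The probability of failure is at most $4^m\exp(-Lm/400^2)$.

(c) As $m\to\infty$, the neighborhood of any fixed radius of a random vertex converges in distribution to that of the root of a branching process. In this process a student has one edge for each of the $L$ positions. A school has, for each position, an independent Poisson number of children with mean $1$.

In the limit, the child chosen to fill a school lists it after position $r$ with probability at most $e^{-r}$. So filling a school causes at most $\sum_{r\ge1}e^{-r}<0.6$ direct recursive calls in expectation. A cascade starts with at most $L$ schools. It therefore reaches recursion depth $g$ with probability at most $L\cdot0.6^g\le L^{-5}$, and otherwise it stays within distance $2g=R-2$. It meets a childless school with probability at most $2.5Le^{-L}$. Exploring the ball until a degree above $2L$ appears shows that there is one with probability at most $Be^{-L/3}$.

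Thus a random vertex is unsound with probability at most $2L^{-5}+o(1)$. The neighborhoods of two random vertices are asymptotically independent, so Chebyshev's inequality gives (c).
\end{proof}

\subsection{The repair mechanism}\label{sec:repair}

The mechanism maintains a partial matching. Each vertex is \emph{open}, \emph{pending} or \emph{matched}. All vertices start open, and no vertex ever becomes open again. A vertex is \emph{free} if it is sound and its whole ball is open. A school is \emph{free for} student $i$ if it is free and none of its listers is acquainted with $i$.

Each student $i\in J$ has a \emph{cursor} $a_i$ and each school $s$ has a cursor $b_s$, all initially $0$. Each school also has a set $D_s\subseteq J$ of \emph{claimants}, initially its listers. Take the $h$ smallest scores $y_{is}$ with $i\in D_s$, padding with $1$'s if there are fewer than $h$. Let $\theta_s$ be the largest of them, and let $\psi_s$ be the reciprocal of their geometric mean. Then $\psi_s\ge1/\theta_s\ge1$. A new claimant with score $y$ multiplies $\psi_s$ by
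\begin{equation}\label{eq:psi}
\max\{1,(\theta_s/y)^{1/h}\}\le y^{-1/h}.
\end{equation}

Algorithm~\ref{alg} describes the mechanism in terms of three operations.
\begin{itemize}
\item To \emph{suspend} a vertex is to make it pending. If it is a student, then all open schools on her short list become pending too.
\item To \emph{prune} is to suspend open vertices that have fewer than $L/10$ edges to open vertices, one at a time, until there are none.
\item $\Pass(i,s)$ adds $i$ to $D_s$. If $s$ is free for $i$, it then executes the cascade of $s$. Otherwise it suspends $s$, and it unmatches and suspends the holder of $s$ if there is one.
\end{itemize}

\begin{algorithm}[t]
\caption{Repair mechanism}\label{alg}
\begin{enumerate}[leftmargin=*]
\item Suspend every student with $u_i>0$. Suspend every school that has degree outside $[L/2,2L]$, has $\psi_s>2$, or has two acquainted listers. Prune.
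\item While some vertex is pending, perform the following \emph{round} for the first such vertex. The mechanism fails if the search in (a) or (b) has no result.
\begin{enumerate}[label=(\alph*)]
\item \emph{If the vertex is a school $s$.} Call a student \emph{eligible} if she is free and is not acquainted with any claimant of $s$ whose score is below $\theta_s$. Among the eligible students $i$ with $x_{is}>b_s$ and $y_{is}<\theta_s$, find the one with least $x_{is}$. Set $b_s\leftarrow x_{is}$, add $i$ to $D_s$, match $i$ to $s$, and execute the cascade of $i$.
\item \emph{If the vertex is a student $i$.} Among the schools $s$ that are free for $i$, find the one with least $x_{is}$. If $s$ prefers $i$ to all her acquaintances in $U$, add $i$ to $D_s$ and match $i$ to $s$. Otherwise call $\Pass(i,s)$.
\item \emph{Scan, in both cases.} Examine in a fixed order the schools $s'\ne s$ outside the short list of $i$, and call $\Pass(i,s')$ whenever $a_i<x_{is'}<x_{is}$. Then set $a_i\leftarrow x_{is}$ and prune.
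\end{enumerate}
\item Match the open students to the open schools along edges of $H$. Among the perfect matchings of these vertices, use one that minimizes the sum of the ranks that students give to their schools.
\end{enumerate}
\end{algorithm}

Note that a pass removes the current holder even when she is not acquainted with the passing student. This is what prevents cycles.

\begin{lemma}\label{lem:correct}
Suppose that $H$ has the properties in Lemma~\ref{lem:H} and that Step~2 ends, without failing, with at most $\delta m$ non-open vertices. Then Step~3 can be carried out, and the output is PE and LEF.
\end{lemma}

\begin{proof}
First, we check that the following invariants hold between rounds.
\begin{enumerate}[label=(I\arabic*)]
\item Let $i\in J$ be non-open. If she holds a school on her short list, then the schools preceding it are non-open and have her as a claimant. Otherwise the same is true of all schools on her short list and all other schools $s$ with $x_{is}\le a_i$.
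\item No acquaintance of the holder of $s$ who belongs to $D_s\cup U$ is preferred to the holder by $s$.
\item The envy digraph is acyclic.
\end{enumerate}
For short lists, (I1) is ensured by cascades and suspensions. For the other schools it is ensured by (a), (b) and the scan. A student matched to a school $s$ outside her short list has $a_i=x_{is}$. So (I1) covers every school that a matched student desires.

For (I2), note that an open student has no acquaintance in $U$. Also, the claimants of an open school are its listers, and no two of them are acquainted. A student who is added as a claimant of a school that is free for her knows none of its listers. This proves (I2) for holders chosen by cascades and, given the comparison with $U$, for holders chosen in (b). A holder chosen in (a) was open, knows no claimant with score below $\theta_s$, and is preferred to all the other claimants. Finally, if a school later gains a claimant, it loses its holder.

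For (I3), a school filled by a cascade in the current round lies on no cycle. If $i$ is matched to $s$ in (b), then $s$ has no incoming arc: it was open, and no later cascade contains it. If $i$ is matched to $s$ in (a), then at the end of the round each school she desires either has no holder or was filled by a cascade in this round. In both cases $s$ lies on no cycle. All other changes delete arcs.

Second, we show that the perfect matching in Step~3 exists. No vertex is pending, so there are equally many open students and open schools, say $m'$. Each has at least $L/10$ edges to open vertices. Suppose that there is no perfect matching. By Hall's theorem there are a set of open students and a set of open schools, of total size $m'+1$, with no edge between them. Let $A$ be the smaller set. By Lemma~\ref{lem:H}(b), $|A|<m/400$. Now $A$ has fewer than $|A|$ open neighbors, and together with them it spans at least $L|A|/10$ edges. This contradicts Lemma~\ref{lem:H}(a).

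Third, we show that the output is PE. By (I1), no arc leads from a school filled in Step~2 to one filled in Step~3. By (I3), there is no cycle among the former. Trading along a cycle among the latter would keep the students within their short lists and lower the sum of ranks. So Lemma~\ref{lem:pe} applies.

Finally, we show that the output is LEF. A student matched in Step~3 desires only schools on her short list. Together with (I1), this shows that everyone who desires $s$ belongs to $D_s\cup U$. If $s$ was filled in Step~2, then (I2) applies. If it was filled in Step~3, then its holder has no acquaintance in $D_s\cup U$.
\end{proof}

\subsection{Termination of the repair mechanism}\label{sec:analysis}

It remains to show that Step~2 ends early. We measure the work waiting at a vertex by its \emph{weight}:
\[
w_i=1+u_i\quad\text{for a student},\qquad w_s=b_s+\psi_s\quad\text{for a school}.
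\]
After Step~1, open students have weight $1$ and open schools have weight at most $2$.

\begin{lemma}\label{lem:start}
W.h.p.\ the vertices made pending in Step~1 before pruning have total weight at most $\varepsilon m$, and initially $\sum_s\psi_s^{20}\le m^{3/2}$.
\end{lemma}

\begin{proof}
The expected number of schools with degree outside $[L/2,2L]$ is at most $2e^{-L/8}m$. By~\eqref{eq:hyp}, the expected number with two acquainted listers is at most $c_0L^2m/2$. Changing one entry of a short list changes either count by at most $2$, so w.h.p.\ both are within $o(m)$ of their means. The students with $u_i>0$ have total weight at most $2c_0m$ and list at most $c_0Lm$ schools.

By~\eqref{eq:psi}, $\psi_s\le\pi_s:=\prod_{i\in D_s}y_{is}^{-1/h}$. Students list $s$ independently, each with probability at most $L/m$. Hence $\E\pi_s^q\le\exp(Lq/(h-q))$ for $1\le q\le20$. The events that a student lists $s$ and that she lists $s'\ne s$ are negatively correlated, so the same is true of $\pi_s$ and $\pi_{s'}$. By Chebyshev's inequality, w.h.p.\ the schools with $\psi_s>2$ have total weight at most
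\[
2\sum_s(\pi_s-1)\le2\big(e^{L/(h-1)}-1\big)m+o(m).
\]
Every other school has weight at most $2$. The first claim follows from the choice of $L$, $h$ and $c_0$. The second follows from Markov's inequality with $q=20$.
\end{proof}

The \emph{length} $\lambda$ of a round is the increase of $a_i$ in it. We keep three counters.
\begin{itemize}
\item $X$ starts at the total weight made pending in Step~1 before pruning. A call $\Pass(i,s)$ with $s$ not free for $i$ adds to $X$ the new weight of $s$, the weight of its holder if any, and $2L$.
\item $Z$ starts at $0$. A round adds to $Z$ its length and the new weights of all vertices that become matched in it.
\item $W$ starts at $0$. A round for $v$ adds to $W$ the old weight of $v$ if $v$ becomes matched.
\end{itemize}
Thus $X$ records work that is created, and $W$ records work that is completed. The next lemma shows that pruning adds little.

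\begin{lemma}\label{lem:prune}
Suppose that $H$ has the properties in Lemma~\ref{lem:H} and that $m$ is large. Between rounds, if $X\le\delta m$, then $W\le3X$ and the non-open vertices have total weight at most $Z+3X$.
\end{lemma}

\begin{proof}
Call a vertex \emph{loose} if it left the open state by becoming pending. The other non-open vertices left it in groups. Each group is a free vertex together with its cascade, or a single free school.

We claim that an open vertex $v$ has at most one edge to these groups. Consider the last group adjacent to $v$. All neighbors of $v$ lie in the ball of its root, which was entirely open just before the group was formed. So $v$ has no edge to an earlier group. The ball is a tree and the group is connected, so $v$ has only one edge to this group.

Let $n_1$ be the number of vertices that became loose outside pruning, and $n_2$ the number that did so during pruning. By definition $n_1\le X$. Pruning a school adds one loose vertex and, by the claim, at least $L/2-L/10-1\ge4$ edges among loose vertices. Pruning a student adds at most $L/10+1$ loose vertices and at least $L-1\ge4(L/10+1)$ such edges. So the loose vertices span at least $4n_2$ edges.

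We show by induction that $n_2\le n_1$. If this holds before a vertex is pruned, then afterwards there are at most $2\delta m+L\le m/(30L^2)$ loose vertices. Lemma~\ref{lem:H}(a) then gives $4n_2\le2(n_1+n_2)$, as required.

Hence pruning makes vertices of total weight at most $2X$ pending. Whenever a vertex becomes pending in another way, or changes weight while pending, its new weight is covered by $X$. Each term of $W$ corresponds to a different one of these events, so $W\le3X$. The current weight of every matched vertex is covered by $Z$, which gives the second bound.
\end{proof}

\begin{lemma}\label{lem:stop}
W.h.p.\ Step~2 ends, without failing, with at most $\delta m$ non-open vertices.
\end{lemma}

\begin{proof}
Condition on the short lists and on the scores of listers, and assume the conclusions of Lemmas~\ref{lem:H} and~\ref{lem:start}. For the analysis, we abort the mechanism as soon as one of the following occurs.
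\begin{enumerate}[label=(F\arabic*),nosep]
\item The search in (a) or (b) has no result with $\lambda\le m^{1/5}$.
\item A scan is about to make more than $m^{1/4}$ passes.
\item The weight of a school exceeds $m^{1/10}$.
\item A round ends with $Z+3X>\delta m$, or the $m$th round ends.
\end{enumerate}
In case (F1) we put $\lambda=0$ and change nothing. We update $W$ immediately after the search and the comparison with $U$. A weight that triggers (F3) is not entered in $X$ or $Z$. Thus each counter grows by $O(m^{0.35})$ per round. By Lemma~\ref{lem:prune}, it suffices to show that an abort has probability $o(1)$.

\medskip
\emph{Most vertices are free.} At the start of a round, the non-open vertices have total weight at most $\delta m$. Each lies in the balls of at most $B$ sound vertices, because it is joined to them by paths of length at most $R$ through vertices of degree at most $2L$. So at most $m/L^4+B\delta m=2m/L^4$ vertices are not free. Before pruning, a round makes only $o(m)$ further vertices non-open. The acquaintances of a student list at most $c_0Lm$ schools. Hence at most $3m/L^4$ schools fail to be free for the student $i$ of the round at some time before pruning.

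In particular, the search in (b) ranges over at least $m/2$ schools. In (a), fewer than $h$ claimants have scores below $\theta_s$, so at least $m-2m/L^4-hc_0m\ge m/2$ students are eligible.

\medskip
\emph{The distribution of a round.} For $s$ outside the short list of $i$, we reveal the point $(x_{is},y_{is})$ only when $i$ is about to be added to $D_s$. About each other point, a search or scan tells us only that it avoids a known region. Given the history, the unrevealed points are therefore independent, and each is uniform on the part of $[0,m]\times[0,1]$ not yet excluded. Between rounds, the excluded region of $(i,s)$ lies in $\{x\le\max(a_i,b_s)\}$. Every cursor is at most $Z$, so excluded regions always lie in $\{x\le m/2\}$. The conditional density on the remaining part is thus between $1/m$ and $2/m$.

Consider a round for a school $s$, and let $\xi$ be the increase of $b_s$. Eligible students have cursor $0$, so nothing in $\{x>b_s\}$ is excluded for them. Therefore
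\begin{equation}\label{eq:xi}
\Pr(\xi>t)\le(1-\theta_st/m)^{m/2}\le e^{-t/(2\psi_s)}\qquad(0\le t\le m^{1/5}),
\end{equation}
and the score of the chosen student is uniform on $[0,\theta_s]$. Here $\lambda\le b_s+\xi$.

Consider a round for a student $i$. For an open school $s$, we know only that $x_{is}>a_i$. Hence $\Pr(\lambda>t)\le e^{-t/2}$, and her score at the chosen school is uniform on $[0,1]$. The scores of $U$ at that school have not been examined before. So, unless (F1) occurs, she is matched with probability $1/w_i$.

Put $\tau=w_s$, the old weight, in a round for a school $s$, and $\tau=1$ in a round for a student. In both cases $\E\lambda\le2\tau$. Here and below, expectations for a round are conditional on the history before it. When the scan examines $s'$, conditionally on everything so far, every function $f\ge0$ satisfies
\begin{equation}\label{eq:pass}
\E\big[f(y_{is'})\,\mathbf 1\{s'\text{ is passed}\}\big]\le\frac{2\lambda}m\int_0^1f(y)\,dy.
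\end{equation}

\medskip
\emph{Events (F1) and (F2).} All weights are at most $m^{1/10}$. So the calculations just made show that a search triggers (F1) with probability at most $\exp(-m^{1/10}/4)$. By~\eqref{eq:pass}, the number of passes in a scan is dominated by a binomial variable with mean $2m^{1/5}$. A union bound over at most $m$ rounds shows that both events have probability $o(1)$.

\medskip
\emph{Event (F3).} Fix a school $s$. A round for $s$ multiplies $w_s$ by at most $\xi/\psi_s+(\theta_s/y_{is})^{1/h}$. By~\eqref{eq:xi} and $h\ge40$, the $20$th moment of this factor is at most an absolute constant $K\ge2$. Let $V=w_s^{20}$ when $s$ is matched and $V=Kw_s^{20}$ otherwise. Set $V=0$ after (F1) or (F2).

Part (a) of a round for $s$ does not increase $V$ in expectation, since $s$ becomes matched. The same holds when $s$ is chosen in (b), by~\eqref{eq:psi} and $\int_0^1y^{-20/h}dy\le2$. The only other event that can increase $V$ is a pass of $s$ in a scan, which multiplies $V$ by at most $Ky_{is}^{-20/h}$. By~\eqref{eq:pass}, examining $s$ multiplies $V$ by at most $1+4K\lambda/m$ in expectation.

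Hence $Ve^{-4K\ell/m}$ is a nonnegative supermartingale, where $\ell\le m$ is the total length of the rounds whose scans have examined $s$. By the maximal inequality, $w_s$ ever exceeds $m^{1/10}$ with probability at most $Ke^{4K}\psi_s^{20}/m^2$, where $\psi_s$ has its initial value. By Lemma~\ref{lem:start}, the sum over $s$ is $O(m^{-1/2})$.

\medskip
\emph{Event (F4).} We estimate the expected increments of the counters in one round. Suppose that $s'$ is not free for $i$ when it is examined. By~\eqref{eq:psi} and~\eqref{eq:pass}, its expected contribution to $X$ is at most
\[
\frac{2\lambda}m\big(2w_{s'}+w_{\text{holder of }s'}+2L\big),
\]
where the middle term is $0$ if there is no holder. There are at most $3m/L^4$ such schools, and their holders are distinct. Vertices that were non-open at the start of the round contribute at most $2\delta m$ to the sum of the brackets. The other schools and holders have weights at most $2$ and $1$. So this sum never exceeds $2\delta m+(2L+5)\cdot3m/L^4\le7m/L^3$, and
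\[
\E\Delta X\le28\tau/L^3\le\tau/12.
\]
For $Z$, the length contributes at most $2\tau$ in expectation. Part (a) or (b) contributes at most $5\tau+2B$. By~\eqref{eq:pass}, the cascades in the scan contribute at most $2(4+2B)\,\E\lambda$. For $W$, recall that (F1) has probability less than $1/2$. Thus
\[
\E\Delta Z\le20B\tau,\qquad\E\Delta W\ge\tau/2.
\]

Let $T$ be the sum of $\tau$ over the rounds so far. There are at most $m$ rounds, and all increments are $O(m^{0.35})$. By Azuma's inequality, w.h.p.\ we have after every round
\[
X\le\varepsilon m+T/12+m^{0.9},\qquad Z\le20BT+m^{0.9},\qquad W\ge T/2-m^{0.9}.
\]
Every completed round ends with $X\le\delta m/3+o(m)$, so Lemma~\ref{lem:prune} gives $W\le3X$. Combining these inequalities yields $T\le13\varepsilon m$, and then
\[
Z+3X\le300B\varepsilon m<\delta m.
\]
The number of rounds is at most $T<m$. So w.h.p.\ (F4) does not occur.
\end{proof}

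Lemmas~\ref{lem:H}, \ref{lem:correct} and~\ref{lem:stop} together prove the following.

\begin{theorem}\label{thm:repair}
There is an absolute constant $c_0\in(0,1)$ such that the following holds. If $G$ and $U$ satisfy~\eqref{eq:hyp}, then in a random market the repair mechanism w.h.p.\ outputs a PE and LEF matching. Its set of unmatched students is $U$.
\end{theorem}

\subsection{PE and LEF matchings for arbitrary and random graphs}\label{sec:final}

We now derive the two existence results announced in the introduction. Put $c=c_0/64$.

\begin{theorem}\label{thm:degree}
Let $G$ be any graph on the $m+k$ students with maximum degree at most $cm/(k+1)$. Then a random market with graph $G$ has a PE and LEF matching w.h.p.
\end{theorem}

\begin{proof}
If $k\ge m$, then $G$ has no edges and any PE matching is LEF. Otherwise $n<2m$. Let $\Delta$ be the maximum degree. The first and third conditions of~\eqref{eq:hyp} hold for every $U$, since $\Delta\le cm$ and $k\Delta\le cm$. If $U$ is a uniformly random set of $k$ students, then
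\[
\Pr(u_i\ge a)\le\binom\Delta a\Big(\frac kn\Big)^a\le\frac1{a!}.
\]
For $a>\log m$ this is $o(1/m)$. So for large $m$ some $U$ satisfies~\eqref{eq:hyp}, and Theorem~\ref{thm:repair} applies.
\end{proof}

The degree bound has the best possible order whenever $k\le m/\log m$. Indeed, take $p=\min\{1,100/(k+1)\}$. W.h.p.\ $G(n,p)$ has maximum degree $O(m/(k+1))$. By Theorem~\ref{thm:no} and averaging, some graph with such degrees admits a PE and LEF matching with probability only $o(1)$.

\begin{theorem}\label{thm:threshold}
If $p\le c/\kappa$, then a random market with graph $G(n,p)$ has a PE and LEF matching w.h.p.
\end{theorem}

\begin{proof}
If $n\ge32m$, then $\kappa=m$ and Theorem~\ref{thm:greedy} applies. Otherwise $k+1\le32\kappa$, so $p(k+1)\le c_0/2$. Fix any set $U$ of $k$ students. The first and third conditions of~\eqref{eq:hyp} hold w.h.p.\ by Chernoff's bound. The second holds w.h.p.\ because $\Pr(u_i\ge a)\le(kp)^a/a!\le1/a!$. Condition on $G$ and apply Theorem~\ref{thm:repair}.
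\end{proof}

\section{Discussions and concluding remarks}

For uniformly random markets with single seats and at least as many students as schools, we have shown that the threshold density of a random acquaintance graph is of order $1/\min\{m,k+1\}$. In a nearly balanced market, PE and LEF are typically compatible on graphs that are far denser than those covered by the worst-case guarantees of~\cite{TKKWY}.

The order in which students are served matters here. Let $k=0$, and run SD with a master-list chosen independently of the preferences. For each edge of $G$, the later student desires the school of the earlier one with probability at least $1/m$, and this envy is justified with probability $1/2$. The expected number of violations of LEF is therefore at least $|E|/(2m)$. This is linear in $m$ on the densest graphs covered by Theorem~\ref{thm:degree}.

Several questions remain open. We have not determined the constants in the threshold, or whether it is sharp. We make no claim about incentives, and it would be interesting to know what density a strategyproof mechanism can tolerate. Finally, our analysis does not cover surplus seats, larger quotas or correlated preferences. It uses the fact that filling one school requires filling fewer than one further school on average, and this can fail in those settings.

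\end{document}
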